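# The price of reafference in a closed-loop behavioural system

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can make a reflex unnecessary by acting on an earlier cue. Porr & Wörgötter (2003) argued that a large bank of resonators approximates the required inverse controller, and that the secondary loop from the motor output back to the cue can usually be ignored. We determine how far this holds in their linear model. Our bounds concern disturbance pulses of finite energy. They cover every bank and all fixed weights which keep the system stable, however these were learned.

If the reflex and the secondary loop are generic pure delays with gains $\rho_0$ and $\pm k$, the error can be made arbitrarily small exactly when $k\le1$ and $|\rho_0|(1+k)\le1$. Suppose instead that $k>1$, that $|\rho_0|(1+k)<1$, and that the secondary delay is at least the lead of the cue plus the duration of the pulse. The infimum of the uncancelled fraction of the disturbance energy is then exactly $1-k^{-2}-2k^{-1}\ln k$. The best banks of gain $M$ exceed this by a term of order $(\ln M)^{-2}$, whose constant we find. For a weak reflex, the formula extends to rational secondary loops in a long-delay limit. We also obtain, without any order between the delays, a sharp cubic law for the onset of the error at a simple threshold crossing.

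**Keywords:** temporal sequence learning, control theory, inverse controller, reafference, performance limits

## 1. Introduction

An agent which acts on a warning usually changes that warning. A robot turning away from a wall alters its own range-finder readings, and an animal approaching food alters the smell which guides it. Such self-generated input is called reafference (von Holst & Mittelstaedt 1950). It turns an anticipatory pathway into a second feedback loop.

Porr & Wörgötter (2003) include this loop, called $P_{01}$, in their model of isotropic sequence order (ISO) learning. If the cue leads the disturbance by a time $T$ and reaches the agent unfiltered, their Eq. 3.6 gives the controller which silences the reflex:
$$H_V=-\frac{e^{-sT}}{1-P_{01}e^{-sT}}.\tag{1.1}$$
They regard the denominator as a phase factor and set $P_{01}=0$. They then argue that sufficiently many resonators of one quality $Q$ approximate what remains.

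In this study we ask how much of this conclusion survives when the secondary loop is kept. It survives up to a sharp threshold, beyond which there is an error that no number of resonators removes. Our main aim is to calculate that error. The reason for it is simple: a certain closed-loop transfer function has to imitate the denominator of Eq. 1.1, but stability forbids it to have the same zeros.

We first treat loops which consist of a gain and a delay, then more general environments, and finally an example with the reflex weight of the original study.

## 2. The neural circuit

The cue $X_p$ drives a bank of resonators with a common quality $Q>1/2$:
$$H_V(s)=\sum_{j=1}^N\frac{\rho_j}{s^2+2\pi f_js/Q+(2\pi f_j)^2}.$$
The number $N$, the frequencies $f_j>0$ and the real weights $\rho_j$ are arbitrary. As in the original analysis, learning is slow, so that the weights are constant during a disturbance. With motor output $V$ and reflex input $X_0$, the system is
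$$V=\rho_0H_0X_0+H_VX_p,\quad X_0=P_0E,\quad E=V+De^{-sT},\quad X_p=D+P_{01}V.\tag{2.1}$$
Here $T>0$, and $E$ is the uncancelled disturbance. The function $D$ is the Laplace transform of a real, non-zero, square-integrable pulse which vanishes outside $[0,\delta]$.

Let $\mathcal A$ be the set of functions which are bounded and continuous for $\operatorname{Re}s\ge0$, analytic for $\operatorname{Re}s>0$, and real for real $s$. Let $\mathcal A_0$ consist of those which vanish as $|s|\to\infty$. A *unit* is a member of $\mathcal A$ which is bounded away from zero. We write $\|F\|_\infty$ for the supremum of $|F|$, and $\|F\|^2=\frac1{2\pi}\int|F(i\omega)|^2d\omega$ for the energy. The transforms of causal signals of finite energy form the Hardy space $H^2$.

We abbreviate
$$G=H_V,\quad L=\rho_0H_0P_0,\quad P=P_{01},\quad \Gamma=1-Pe^{-sT},\quad \Delta=1-L-PG.$$
Throughout, $L,P\in\mathcal A$ and the reflex alone is stable, meaning that $1-L$ is a unit. We call $G$ *admissible* if the whole system is stable, meaning that $\Delta$ is a unit. Solving Eq. 2.1 gives
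$$\frac ED=\frac{e^{-sT}+G\Gamma}{\Delta},\qquad \Phi:=\Gamma+P\frac ED=\frac{1-\Gamma L}{\Delta}.\tag{2.2}$$
Thus a small error requires $\Phi\approx\Gamma$, while the weights cannot move the zeros of $\Phi$.

The error is $J=\|E\|^2/\|D\|^2$. The *floor* $J_*$ is its infimum over all admissible banks. We first show that resonators do as well as any other filters in $\mathcal A_0$.

**Lemma 1.** *For every $Q>1/2$, the banks are uniformly dense in $\mathcal A_0$. Hence $J_*$ is also the infimum of $J$ over all admissible $G\in\mathcal A_0$.*

*Proof.* The impulse responses are multiples of dilates of $h(t)=e^{-t\cos\varphi}\sin(t\sin\varphi)$, where $\cos\varphi=1/(2Q)$ and $0<\varphi<\pi/2$. For real $\xi$,
$$\int_0^\infty h(t)t^{i\xi}dt=\sin\big((1+i\xi)\varphi\big)\int_0^\infty e^{-t}t^{i\xi}dt\ne0.$$
By the theorem of Wiener (1932), the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1(\mathbb R)$. Substituting $t=e^x$, we find that the dilates of $h$ span a dense subspace of $L^1(0,\infty)$.

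Banks therefore approximate every $(1+s)^{-n}$, $n\ge1$, uniformly. These functions span a dense subspace of $\mathcal A_0$, as is seen by mapping the half-plane to a disc. Finally, small uniform changes of $G$ preserve admissibility and change $J$ continuously. ∎

It follows that all our lower bounds remain valid if the cue is filtered by some $P_1\in\mathcal A$, since $P_1H_V\in\mathcal A_0$. For upper bounds it is convenient to prescribe $\Delta$.

**Lemma 2.** *Let $P\not\equiv0$ and $u\in P\mathcal A$. The error belonging to $\Delta=(1-L)e^u$ is a limit of errors of admissible banks with*
$$\limsup\|PG\|_\infty\le\|1-L\|_\infty\big(1+\max(1,\|e^u\|_\infty)\big).$$

*Proof.* Put $u_\eta=(1+s)^{-\eta}u$ with $0<\eta<1$. Then $G=(1-L)(1-e^{u_\eta})/P$ lies in $\mathcal A_0$ and has $\Delta=(1-L)e^{u_\eta}$, which is a unit. As $\eta\to0$, the ratio $E/D$ converges pointwise and boundedly, so $J$ converges. Moreover,
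$$\operatorname{Re}u_\eta\le\max(0,\sup\operatorname{Re}u)+\eta\pi\|u\|_\infty/2.$$
Lemma 1 completes the proof. ∎

We call the reflex *weak* if $\|L\|_\infty(1+\|P\|_\infty)<1$. In this case
$$\frac{1-\Gamma L}{1-L}=1+\frac{Pe^{-sT}L}{1-L},$$
where the last term has norm below one. The left side therefore has a logarithm $u_0\in P\mathcal A$. This gives two facts for a weak reflex.

* **(A)** For every $g\in P\mathcal A$, the error belonging to $\Phi=e^g$ is approached by admissible banks. This is Lemma 2 with $u=u_0-g$.
* **(B)** If $P\in e^{-s\sigma}\mathcal A$, every admissible bank has $\Phi=e^g$ with $g\in e^{-s\sigma}\mathcal A$. Indeed, the unit $\Delta/(1-L)$ tends to one at infinity, so it has a logarithm $u\in\mathcal A_0$. Outside a compact set, $|u|\le2|PG/(1-L)|$. Hence $u\in e^{-s\sigma}\mathcal A$, and we take $g=u_0-u$.

## 3. Behavioural feedback

Our prototype combines the unity reflex loop of the original study with a secondary loop of the same kind:
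$$L=\rho_0e^{-s\tau},\qquad P=\pm ke^{-s\sigma},\qquad |\rho_0|<1,\quad \tau>0,\quad k,\sigma\ge0.\tag{3.1}$$
We put $\lambda=T+\sigma$.

### (a) When the secondary loop may be neglected

**Result 1.**

1. *If $\Gamma(1-\Gamma L)$ has a zero with $\operatorname{Re}s>0$, then $J_*>0$.*
2. *If $\|P\|_\infty\le1$ and $\|L\|_\infty(1+\|P\|_\infty)\le1$, then $J_*=0$. The same holds if $P\in\mathcal A_0$ and $\Gamma(1-\Gamma L)$ has no zero with $\operatorname{Re}s\ge0$.*
3. *For Eq. 3.1 with $\tau/\lambda$ irrational, $J_*=0$ if and only if $k\le1$ and $|\rho_0|(1+k)\le1$.*

*Proof.* (1) Suppose that $\|E_n\|\to0$. Then $E_n\to0$ locally uniformly in the open half-plane. So does the analytic function $E_n/D$, by the maximum principle on circles which avoid the zeros of $D$. Hence $\Phi_n\to\Gamma$ locally uniformly.

At a zero of $1-\Gamma L$ all $\Phi_n$ vanish. This forces $\Gamma=0$ there, and so $1-\Gamma L=1$, a contradiction. Near a zero of $\Gamma$ no $\Phi_n$ vanishes, so Hurwitz's theorem forces $\Gamma\equiv0$. This is impossible because $\Gamma\to1$ as $s\to+\infty$.

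(2) Put $R=r/(1+\eta s)$, $\Gamma_R=1-RPe^{-sT}$ and $G=-Re^{-sT}/\Gamma_R$. Then
$$\Delta=\frac{1-\Gamma_RL}{\Gamma_R},\qquad \frac ED=\frac{(1-R)e^{-sT}}{1-\Gamma_RL}.$$
Under the first assumption take $0<r<1$. We have $|\Gamma_R|\ge1-r$ and $|1-\Gamma_RL|\ge c(1-r)$. Here $c=\|L\|_\infty\|P\|_\infty$ if this is positive, and $c=\inf|1-L|$ otherwise. Thus $G\in\mathcal A_0$ is admissible.

Let $\eta\to0$ and then $r\to1$. After the first limit, $|E/D|\le1/c$. In the second, $E/D\to0$ wherever $1-\Gamma L\ne0$. This is almost everywhere on the imaginary axis, since $1-\Gamma L$ is a non-zero member of $\mathcal A$. Dominated convergence gives $J\to0$.

Under the second assumption, $\Gamma$ and $1-\Gamma L$ are units. Take $r=1$. As $\eta\to0$, we have $\Gamma_R\to\Gamma$ uniformly, so $G$ becomes admissible and $J\to0$.

(3) Sufficiency follows from (2). If $k>1$, then $\Gamma$ has zeros with real part $(\ln k)/\lambda$. If $|\rho_0|(1+k)>1$, the function
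$$1-|\rho_0|e^{-s\tau}(1+ke^{-s\lambda})$$
has a positive real zero. The pairs $(e^{-i\omega\tau},e^{-i\omega\lambda})$ are dense in the torus, so this function is a locally uniform limit of vertical translates of $1-\Gamma L$. By Hurwitz's theorem, $1-\Gamma L$ has a zero with $\operatorname{Re}s>0$. In both cases (1) applies. ∎

For $\rho_0=-0.9$, the value used in Fig. 5 of the original study, the tolerable secondary gain in (3) is only $k=1/9$.

### (b) The exact floor

We now calculate the error beyond the threshold $k=1$. Define
$$m(k)=1-\frac1{k^2}-\frac{2\ln k}{k}\quad(k\ge1),\qquad m(k)=0\quad(0\le k\le1).$$

**Result 2.** *Let $P=\pm ke^{-s\sigma}$ with $k>1$, and let the reflex be weak. If $\sigma\ge T+\delta$, then*
$$J_*=m(k).$$
*The inequality $J_*\le m(k)$ needs only $\delta\le T+\sigma$.*

The value does not depend on $Q$, on the shape of the pulse or on the weak reflex. For example, $m(2)\approx0.057$ and $m(10)\approx0.53$, and $m(k)\to1$ as $k\to\infty$.

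*Proof.* Put $\kappa=\ln k$ and $z=\pm e^{-s\lambda}$, so that $\Gamma=1-kz$. We use the average
$$\langle F\rangle=\frac1{2\pi\|D\|^2}\int|D(i\omega)|^2F(i\omega)\,d\omega.$$
Signals with disjoint supports are orthogonal, and therefore
$$\langle F\rangle=0\qquad\text{for all }F\in e^{-s\delta}\mathcal A.\tag{3.2}$$
In particular, $\langle z^n\rangle=0$ for $n\ne0$ whenever $\delta\le\lambda$. The average of a continuous function of $z$ is then its mean over the unit circle.

*Lower bound.* By (B), $\Phi=e^g$ with $g\in e^{-s\sigma}\mathcal A$. Eq. 3.2 gives $\langle\Phi\rangle=1$ and $\langle g\rangle=\langle gz\rangle=0$. Furthermore, $(e^g-1-g)/z\in e^{-s(\sigma-T)}\mathcal A$, so $\langle\Phi\bar z\rangle=\langle g\bar z\rangle$. Consequently,
$$k^2J=\langle|\Phi-1+kz|^2\rangle=k^2-1+\langle|\Phi|^2\rangle+2k\operatorname{Re}\langle g(z+\bar z)\rangle.$$
Let $W=k|1-z|^2=2k-k(z+\bar z)$. Since $\ln|\Phi|^2=2\operatorname{Re}g$ has average zero, we obtain for every real $\epsilon$
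$$k^2J=k^2-1+\big\langle|\Phi|^2-(W-\epsilon)\ln|\Phi|^2\big\rangle.\tag{3.3}$$
The phase of $\Phi$ has disappeared, and we can minimise at each frequency separately. For $x>0$ and $y\ge0$,
$$x-y\ln x\ge\psi(y):=y-y\ln y,\qquad \psi(0):=0.\tag{3.4}$$
The series $\ln|1-e^{i\theta}|^2=-2\sum_{n\ge1}\cos(n\theta)/n$ shows that $W\ln W$ has mean $2k\kappa+2k$. Hence $\psi(W)$ has mean $-2k\kappa$. With $\epsilon=0$, Eq. 3.3 gives
$$k^2J\ge k^2-1-2k\kappa=k^2m(k).$$

*Upper bound.* The function
$$f(z)=(1-z)\exp\Big(-\frac{\kappa z}{1-z}\Big)=1-(1+\kappa)z+\dots\tag{3.5}$$
is bounded and has no zero in the open disc. On the circle, $|f|^2=W$. The mean of $|f-1+kz|^2$ is therefore
$$2k+k^2-1-2k(1+\kappa)=k^2m(k).$$
For $r<1$ we have $\ln f(rz)\in z\mathcal A\subset P\mathcal A$. We apply (A) to $\Phi=f(rz)$ and let $r\to1$. ∎

A sensor latency $t_1<T$ has the effect of replacing $(T,\sigma)$ by $(T-t_1,\sigma+t_1)$. Result 2 thus also covers equal travel times $\sigma=T$ when $2t_1\ge\delta$.

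Some condition on the delays is necessary. For the undelayed loop $P=-3$, we may apply (A) to $\Phi=3\exp(-Ts/(1+\eta s))$ and let $\eta\to0$. This gives $J_*\le1/9<m(3)$.

### (c) The size of the weights

The function in Eq. 3.5 is exponentially small just inside the point $z=1$, so the corresponding controller has a very large gain. We show that this cannot be avoided. Let $J_M$ be the infimum of $J$ over admissible banks with $\|H_V\|_\infty\le M$.

**Result 3.** *Let $P=\pm ke^{-s\sigma}$ with $k>1$ and $\sigma\ge T+\delta$, and let the reflex be weak. As $M\to\infty$,*
$$J_M=m(k)+(1+o(1))\frac{\pi^2(\ln k)^3}{12\,k\,(\ln M)^2}.$$

*Proof.* Let $\nu=e^{-\Lambda}$ be small. On $x\ge\nu$, the function $x-y\ln x$ is smallest at $x=\max(\nu,y)$, for every real $y$. The minimum is $\psi(y_+)-\Lambda(-y)_++O(\nu\Lambda)$, where $y_+=\max(y,0)$. Let $B$ be the circle mean of this minimum for $y=W-\epsilon$.

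As $\epsilon\downarrow0$, the quotient $[\psi((W-\epsilon)_+)-\psi(W)]/\epsilon$ tends to $\ln W$, whose mean is $\kappa$. Its modulus is at most a constant plus $|\ln W|$, so dominated convergence applies. Since $W\sim k\theta^2$ for $z=e^{i\theta}\to1$, the mean of $(\epsilon-W)_+$ is asymptotic to $2\epsilon^{3/2}/(3\pi\sqrt k)$. Thus
$$B=-2k\kappa+(1+o(1))\,\epsilon\kappa-(1+o(1))\frac{2\Lambda\epsilon^{3/2}}{3\pi\sqrt k}+O(\nu\Lambda).$$
In particular, as $\Lambda\to\infty$,
$$\sqrt\epsilon\sim\frac{\pi\sqrt k\,\kappa}{\Lambda}\quad\text{implies}\quad B=-2k\kappa+(1+o(1))\frac{\pi^2k\kappa^3}{3\Lambda^2}.\tag{3.6}$$

*Lower bound.* If $\|G\|_\infty\le M$ and $M\ge1$, Eq. 2.2 and the weakness of the reflex give $|\Phi|\ge c/M$ with a fixed $c>0$. Take $\nu=c^2/M^2$, so that $\Lambda\sim2\ln M$. Eq. 3.3 gives $k^2J\ge k^2-1+B$, and we choose $\epsilon$ as in Eq. 3.6.

*Upper bound.* Choose $\epsilon$ so that $x=\max(\nu,W-\epsilon)$ has mean logarithm zero. This is possible because that mean is at least $\kappa$ for $\epsilon=0$ and equals $-\Lambda$ for $\epsilon=4k$. For fixed $\epsilon>0$ it tends to $-\infty$ as $\nu\to0$, so the chosen $\epsilon$ tends to zero.

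We can write $|W-\epsilon|=k|z-e^{i\theta_0}||z-e^{-i\theta_0}|$ with real $\theta_0$. Hence $\ln|W-\epsilon|$ has mean $\kappa$, to which the shrinking arc $W\le\epsilon+\nu$ contributes $o(1)$. On this arc $\ln x=-\Lambda$. Our choice therefore implies
$$\frac{\Lambda\sqrt{\epsilon+\nu}}{\pi\sqrt k}\to\kappa,$$
so $\epsilon$ satisfies the premise of Eq. 3.6.

The function $\ln x$ is even and Lipschitz in $\theta$, and has mean zero. It thus equals $2\operatorname{Re}g(z)$, where $g$ is analytic in the disc and continuous on its closure, with real coefficients and $g(0)=0$. For $\Phi=e^g$, Eq. 3.3 gives $k^2J=k^2-1+B$.

Since $|\Phi|^2\ge\nu$ throughout, Lemma 2 provides banks of gain at most $C/\sqrt\nu$ which approach this error. We take $\nu=C^2/M^2$. ∎

Thus, under these assumptions, coming within $\eta$ of the floor takes a gain which is exponential in $\eta^{-1/2}$. A learning rule whose gain grows at most polynomially in the number $n$ of trials retains an excess error of order at least $(\ln n)^{-2}$.

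### (d) More complex transfer functions

Next we let the gain of the secondary loop depend on frequency. For long delays, each frequency contributes according to Result 2.

**Result 4.** *Let $P=Ke^{-s\sigma}$ with a non-zero rational $K\in\mathcal A$, and let the reflex be weak. Keep $K$, $L$ and the pulse fixed. As $T\to\infty$ and $\sigma-T\to\infty$,*
$$J_*\to\frac{\int|D(i\omega)|^2\,m(|K(i\omega)|)\,d\omega}{\int|D(i\omega)|^2\,d\omega}.$$

*Proof.* Now let $z=e^{-s\lambda}$, so that $\Gamma=1-Kz$. We use two standard facts.

First, suppose that a bounded continuous function of $(\omega,z)$ is integrated against a fixed integrable weight. As $\lambda\to\infty$, it may be replaced by its mean over $|z|=1$, by the Riemann–Lebesgue lemma.

Second, call a function of $\omega$ *short* if it is a constant plus the Fourier transform of an integrable function of compact support. Short functions uniformly approximate every continuous function which has a common limit at $\pm\infty$.

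*Lower bound.* Write $K=n/p$ with coprime polynomials, and fix $\eta>0$. Transforms of smooth, compactly supported functions are dense in the Schwartz space. We can therefore choose such a transform $\chi$ with $|n\chi|\le1$ on the imaginary axis and $\langle|n\chi|^2\rangle\ge1-\eta$.

After a time shift of $\chi$, both $A=Dp\chi$ and $AK=Dn\chi$ are transforms of pulses supported in a fixed interval $[0,\delta']$. Moreover, $\|E\|\ge\|A(\Phi-\Gamma)\|$.

By (B), $\Phi=e^g$ with $g\in e^{-s\sigma}\mathcal A$. For $\sigma-T\ge\delta'$, comparison of supports shows that $A$ is orthogonal to $A(\Phi-1)$, $AKz$ and $AKzg$. Likewise, $AKz$ is orthogonal to $A(\Phi-1-g)$. For a fixed real short function $b$ and large $\sigma$, the function $A$ is also orthogonal to $Abg$. Expanding the square as in Eq. 3.3 gives
$$\|A(\Phi-\Gamma)\|^2=\frac1{2\pi}\int|A|^2\Big[|K|^2-1+|\Phi|^2-\big(b-2\operatorname{Re}(Kz)\big)\ln|\Phi|^2\Big]d\omega.$$

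Let $\beta=1+|K|^2$ where $|K|\le1$, and $\beta=2|K|$ elsewhere. Choose $b\ge\beta$ and apply Eq. 3.4. Pass to the long-delay limit, and then let $b\to\beta$ uniformly. The circle mean of
$$|K|^2-1+\psi\big(\beta-2\operatorname{Re}(Kz)\big)$$
is $|K|^2m(|K|)$. For $|K|>1$ this was calculated in (b). For $|K|\le1$ it holds because $|1-Kz|^2\ln|1-Kz|^2$ has mean $2|K|^2$. Hence
$$\liminf J_*\ge\langle|n\chi|^2m(|K|)\rangle\ge\langle m(|K|)\rangle-\eta.$$

*Upper bound.* Put $q=\max(1,|K|)$ and $w=rKz/q$ with $r<1$, and let
$$F(\omega,z)=(1-w)\exp\Big(-\frac{w\ln q}{1-w}\Big).$$
Then $\ln F=K\sum_{j\ge1}c_j(\omega)z^j$ with $|c_j|\le Cr^j$. Truncate the series and approximate each $c_j$ uniformly by a short function with real constant and real kernel. For large $T$, the resulting function $g$ lies in $P\mathcal A$.

By (A), banks approach the error $\langle|(e^g-1)/K+z|^2\rangle$. Take the long-delay limit, refine the approximation, and finally let $r\to1$. For $|K|\le1$ the integrand is $(1-r)^2$, and for $|K|>1$ we recover Eq. 3.5. Dominated convergence gives $\limsup J_*\le\langle m(|K|)\rangle$. ∎

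### (e) The onset of the error

So far the secondary delay was longer than the lead of the cue. Near the threshold we can drop this condition.

Let $P=(1+\epsilon)K$, where $K\in\mathcal A$ is analytic across the imaginary axis. Suppose that the zeros $i\omega_j$ of $\Gamma_0=1-Ke^{-sT}$ on this axis have slopes $\gamma_j=\Gamma_0'(i\omega_j)$ with $\operatorname{Re}\gamma_j>0$. This says that they are simple and enter the right half-plane transversally as the gain rises. Put
$$C_0=\frac1{3\|D\|^2}\sum_j\frac{(\operatorname{Re}\gamma_j)^3}{|\gamma_j|^4}\,|D(i\omega_j)|^2.$$

**Result 5.** *For every stable reflex, $\liminf_{\epsilon\downarrow0}J_*/\epsilon^3\ge C_0$. The limit exists and equals $C_0$ in each of the following cases.*

1. *$K\in\mathcal A_0$, $\Gamma_0$ has no zero with $\operatorname{Re}s>0$, and $1-\Gamma_0L$ has none with $\operatorname{Re}s\ge0$.*
2. *$K=\pm e^{-s\sigma}$ with any $\sigma\ge0$, $\delta\le T+\sigma$ and $\|L\|_\infty<1/2$. Here $C_0=1/3$.*

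We first determine the cost of removing a single zero.

**Lemma 3.** *Let $\operatorname{Re}\gamma>0$ and $p\in H^2$. If $\gamma\zeta-1+p(\zeta)$ has no zero with $\operatorname{Re}\zeta>0$, then*
$$\|p\|^2\ge\frac{(\operatorname{Re}\gamma)^3}{3|\gamma|^4}.$$
*This value is approached by functions $p$ which are analytic on the closed half-plane and satisfy there $|p|\le C/(1+|\zeta|)$ and $|\gamma\zeta-1+p|\ge c(1+|\zeta|)$, with positive constants depending on $p$.*

*Proof.* Substitute $\zeta=i\operatorname{Im}(1/\gamma)+\xi\operatorname{Re}(1/\gamma)$ and divide by $\gamma\operatorname{Re}(1/\gamma)$. This reduces the problem to $\gamma=1$.

Consider first a zero-free function $F=F_0+F_1z+\dots$ in the Hardy space of the disc. Let $S$ be the circle mean of $|F|^2$, and put $a=|F_1/F_0|$. After scaling and rotation, $F=1-az+\dots$. Apply Eq. 3.4 with $x=|F(rz)|^2$ and $y=q|1-z|^2$, take the mean, and let $r\to1$. This gives $S/|F_0|^2\ge2qa-2q\ln q$.

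The choice $q=e^{a-1}$ yields $S\ge2e^{a-1}|F_0|^2$. For the original $F$ and $k>1$, it follows that
$$|F_0+kF_1|^2\le\tfrac12(1+ka)^2e^{1-a}S\le2k^2e^{1/k-1}S.$$
The squared distance from $1+kz$ to any multiple of $F$ is therefore at least $1+k^2-2k^2e^{1/k-1}$. This is asymptotic to $(k-1)^3/3$ as $k\to1$.

Now put $\zeta=b(1+z)/(1-z)$ with $b>1$, and $F=(\zeta-1+p)/(\zeta+b)$. We have
$$\frac{\zeta-1}{\zeta+b}=\frac{b-1}{2b}(1+kz),\qquad k=\frac{b+1}{b-1}.$$
The circle mean of $|p/(\zeta+b)|^2$ is
$$\int\frac{b\,|p(iy)|^2}{\pi(b^2+y^2)^2}\,dy\le\frac{2\|p\|^2}{b^3}.$$
By the distance bound, it is at least $(2+o(1))/(3b^3)$ as $b\to\infty$. Hence $\|p\|^2\ge1/3$.

Conversely, the function
$$p_0(\zeta)=\zeta e^{-1/\zeta}-\zeta+1=\frac1\zeta\int_0^1(1-t)e^{-t/\zeta}dt$$
has energy $\int_0^1(1-t)^2dt=1/3$, because $F(\zeta)\mapsto\zeta^{-1}F(1/\zeta)$ is an isometry of $H^2$. For $a>0$, put $p(\zeta)=(1+a)\,p_0\big((\zeta+a)/(1+a)\big)$. Then $\|p\|^2\le(1+a)^3/3$, and
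$$\zeta-1+p(\zeta)=(\zeta+a)\,e^{-(1+a)/(\zeta+a)}.$$
The stated bounds follow, and we let $a\to0$. ∎

*Proof of Result 5. Lower bound.* Take any sequence $\epsilon\to0$ with admissible banks for which $J/\epsilon^3$ has a finite limit. The functions $E(i\omega_j+\epsilon\zeta)/\epsilon$ have the bounded energy $\|E\|^2/\epsilon^3$. Along a subsequence they converge for every $j$ weakly in $H^2$, and hence locally uniformly, to limits $e_j$.

If $D(i\omega_j)\ne0$, Eq. 2.2 gives
$$\frac{\Phi(i\omega_j+\epsilon\zeta)}\epsilon\to\gamma_j\zeta-1+\frac{K(i\omega_j)}{D(i\omega_j)}e_j(\zeta),\qquad |K(i\omega_j)|=1.$$
Near $i\omega_j$ the product $\Gamma L$ is small, so $\Phi$ has no zero there. The limit is not identically zero, since $\gamma_j\zeta-1\notin H^2$. By Hurwitz's theorem it has no zero at all, and Lemma 3 gives
$$\|e_j\|^2\ge|D(i\omega_j)|^2\frac{(\operatorname{Re}\gamma_j)^3}{3|\gamma_j|^4}.$$
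For finitely many $j$ and fixed $R$, the intervals $|\omega-\omega_j|\le\epsilon R$ are eventually disjoint. Weak lower semicontinuity on these intervals, followed by $R\to\infty$, gives $\lim\|E\|^2/\epsilon^3\ge\sum_j\|e_j\|^2$. This proves the lower bound.

*Case 1.* There are only finitely many $\omega_j$. Take the nearly optimal functions $p_j$ of Lemma 3 for $\gamma=\gamma_j$, with conjugate choices at conjugate zeros. Define
$$Y(s)=\epsilon\sum_j\frac{p_j((s-i\omega_j)/\epsilon)}{K(i\omega_j)},\qquad \Phi=\Gamma+PY.$$
On a half-disc of small radius $r$ about $i\omega_j$,
$$\Phi(i\omega_j+\epsilon\zeta)/\epsilon=\gamma_j\zeta-1+p_j(\zeta)+O\big((r+\epsilon)(1+|\zeta|)\big).$$
This has no zero if $r$ and $\epsilon$ are small. Outside these half-discs, $\Gamma_0$ is bounded away from zero and $\Phi-\Gamma_0=O(\epsilon)$. Thus $\Phi$ is a unit for small $\epsilon$, and so is $1-\Gamma L$.

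The controller $G=((1-L)Y-e^{-sT})/\Phi$ has $\Delta=(1-\Gamma L)/\Phi$ and $E=DY$. Since $P\in\mathcal A_0$, the filters $G/(1+\eta s)\in\mathcal A_0$ are admissible for small $\eta$, and their errors converge to that of $G$. The terms of $Y$ concentrate at different frequencies, so
$$\|DY\|^2=\epsilon^3\Big(\sum_j|D(i\omega_j)|^2\|p_j\|^2+o(1)\Big).$$
This gives the matching upper bound.

*Case 2.* Here $\gamma_j=\lambda$, and Parseval's identity on $[0,\lambda]$ gives $\sum_j|D(i\omega_j)|^2=\lambda\|D\|^2$. Hence $C_0=1/3$. By Result 2, $J_*\le m(1+\epsilon)\sim\epsilon^3/3$. ∎

## 4. An example with a strong reflex

Results 2–5 measure the damage done by zeros of $\Gamma$. The other factor in Result 1, $1-\Gamma L$, can matter even when the secondary loop is modest. Take
$$\rho_0=-0.9,\qquad \tau=T\ge\delta,\qquad P=0.4,$$
and write $z=e^{-sT}$. The inverse controller $-z/(1-0.4z)$ of Eq. 1.1 is a stable filter. Nevertheless it makes the complete system unstable, because
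$$1-\Gamma L=(1+1.2z)(1-0.3z)$$
vanishes at $z=-5/6$.

**Result 6.** *In this example $J_*=275/81\approx3.40$. With zero predictive weights the error is $100/19\approx5.26$. With $P=0$ the floor would be zero.*

*Proof.* Wherever $z=-5/6$, Eq. 2.2 forces $E/D=-\Gamma/P=-10/3$. The function
$$Y=-\frac{55/54}{1+5z/6}$$
takes the same value there. Hence $E/D-Y=(z+5/6)U$ with $U$ analytic. The maximum principle on small discs about these periodically spaced points shows that $U\in\mathcal A$.

On the imaginary axis, $(E/D-Y)\bar Y$ is a multiple of $zU$, whose average vanishes by Eq. 3.2. Thus $J\ge\langle|Y|^2\rangle=275/81$.

The choice $E/D=Y$ corresponds to
$$\Delta=\frac{27}{16}\,\frac{(1-0.3z)(1+5z/6)}{1-15z/32}.$$
Since $\ln(\Delta/(1+0.9z))\in\mathcal A=P\mathcal A$, Lemma 2 shows that the bound is approached. For $G=0$ we get $J=\langle|1+0.9z|^{-2}\rangle=100/19$. The last statement follows from Result 1. ∎

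Thus an analysis without the secondary loop permits arbitrarily complete avoidance of the reflex, whereas at least 64% of the untrained error must remain.

## 5. Discussion

Porr & Wörgötter (2003) identified the inverse controller as the goal of ISO learning. Lemma 1 and Result 1 confirm that constant-$Q$ resonators can approach this goal, and Result 1 limits the environments in which they can. Later rules, such as input correlation learning (Porr & Wörgötter 2006), improve the stability and speed of the weight changes. Our bounds do not involve the rule, so they apply equally to these successors when they are used in the circuit of Eq. 2.1.

In control theory, stabilisation by a controller which is itself stable goes back to Youla et al. (1974). The closest earlier work known to us is that of Ganesh & Pearson (1989) on quadratic optimisation with stable controllers. Taking the logarithm of a unit is a standard device in that literature. Gümüşsoy & Özbay (2009) treat worst-case sensitivity for delay systems, and Gündeş & Özbay (2022) give explicit stable designs. We are not aware of an earlier closed-form floor, gain law or cubic onset law corresponding to Results 2–5. The lower bound in Result 6, by contrast, uses the classical interpolation argument for right-half-plane zeros (Seron et al. 1997).

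The analytic ingredients also have predecessors. Extremal functions of the form of Eq. 3.5, and the two-coefficient inequality at the start of Lemma 3, belong to the theory of non-vanishing Hardy functions (Hummel et al. 1977; Brown 1985; Bénéteau & Khavinson 2007). We do not claim them as new. Integrating a logarithm against a non-negative trigonometric weight, and the expression $k-k^{-1}-2\ln k$, are familiar from the sum rules of Killip & Simon (2003). Eq. 3.3 is what makes these ideas apply exactly to a continuous-time loop with an arbitrary pulse.

The results also say what an agent must add to escape the floor. If it subtracts an internal prediction $\hat PV$ from its cue, then $P$ is replaced by $P-\hat P$. This is the efference copy of von Holst & Mittelstaedt (1950), known in noise control as feedback neutralisation (Kuo & Morgan 1996). Related internal pathways arise in optimal controllers (Li et al. 2021). A perfect copy gives a zero floor, so under the assumptions of Result 2 its benefit is exactly $m(k)$. By Result 1, a rough copy already suffices if
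$$\|P-\hat P\|_\infty\le\min\big(1,\ \|L\|_\infty^{-1}-1\big).$$

Three limits of this study should be stated. Our upper bounds prove that suitable weights exist, not that ISO learning finds them. Weights which change appreciably during a disturbance are not covered. Finally, when the cue leads by more than the secondary delay, we have obtained the threshold and the onset of the error, but no general formula for the floor far beyond the threshold.
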